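\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rema}{Remark}
\newtheorem{lema}{Lemma}

\def\ccF{{\cal F}}
\def\ccX{{\cal X}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf Concentration of empirical squares via a shifted square root%
\footnote{{\bf Subject classification:} 60E15, 60G17.
{\bf Keywords and phrases:} chaining, quadratic empirical process, subgaussian increments.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Bernstein type inequality of Bednorz and Dirksen for centered sums of squares indexed by a subgaussian class. After a suitable constant is added to such a sum, its square root has subgaussian increments. The inequality then follows by squaring the ordinary chaining bound for one distance. The proof is self-contained and allows arbitrary function classes and independent observations with different laws.
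\end{abstract}

\section{Introduction}

In this paper we give a simple proof of Theorem 1 of Bednorz \cite{Bed}, the concentration inequality for the supremum of a quadratic empirical process. The inequality sharpens \cite{KM} and \cite{MPT}. It was also obtained, with finer deviation parameters, by Dirksen \cite{Dir}. Both proofs use a chaining designed for squares. The chain is cut where the entropy reaches the sample size, its two parts are estimated in different ways, and their interaction has to be controlled. Mendelson \cite{Men} gave another approach, through symmetrization and the structure of coordinate projections.
\smallskip

\noindent
The closest argument to ours is that of Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}, which builds on Schechtman \cite{Sch} (see \cite{AV} for higher powers). They prove that $|\Gamma x|_2-\sqrt N|x|_2$ has subgaussian increments when the $N$ rows of $\Gamma$ are independent, isotropic and subgaussian. We take from them the idea of chaining a square root and the division of its tail estimate at the level $\sqrt N$. Their result does not give the theorem of \cite{Bed}: it concerns linear functions, and after squaring it has a worse dependence on the subgaussian constant. For their process some loss is unavoidable \cite{JLPY}.
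\smallskip

\noindent
What we add is a different process. We center the sum of squares, add a constant, and only then take the square root. The denominator in an increment of this root is bounded below for every outcome. Hence we need no exceptional event for small denominators and no reduction to the sphere, and linearity and isotropy play no role. Compared with \cite{Bed} and \cite{Dir}, the chaining does not involve the sample size and there are no mixed terms. Sections 2 and 3 contain textbook facts, proved for completeness. The whole argument specific to squares is in Section 4. Section 5 recalls the application to compressed sensing.

\section{Subgaussian control of increments}

We write $|\cdot|_2$ for the Euclidean norm, and for a real random variable $\xi$ we use the Orlicz norm
$$
\|\xi\|=\inf\{c>0:\;\E\exp(\xi^2/c^2)\ls 2\}.
$$
If $\|\xi\|\ls 1$, then $\E\xi^2\ls 1$ and $\P(|\xi|\gs u)\ls 2e^{-u^2}$ for $u\gs0$. Conversely,
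\begin{equation}\label{tailnorm}
\P(|\xi|\gs u)\ls 2e^{-u^2}\;\;\mbox{for all}\;u>0\quad\Longrightarrow\quad \|\xi\|\ls\sqrt3,
\end{equation}
because then $\E e^{\xi^2/3}\ls 1+\int_0^\infty 2e^{x}e^{-3x}dx=2$. We need Bernstein's inequality only in its Gaussian range.

\begin{lema}\label{bern}
If $\zeta_1,\ldots,\zeta_N$ are independent and $\E e^{|\zeta_i|}\ls 2$ for all $i$, then
$$
\P\Big(\sum_{i=1}^N(\zeta_i-\E\zeta_i)\gs 2u\sqrt N\Big)\ls e^{-u^2}\;\;\mbox{for}\;0\ls u\ls\sqrt N.
$$
\end{lema}
\begin{dwd}
Let $\lambda=u/\sqrt N\ls 1$. The power series gives $e^{\lambda x}\ls 1+\lambda x+\lambda^2(e^{|x|}-1)$, so $\E e^{\lambda\zeta_i}\ls\exp(\lambda\E\zeta_i+\lambda^2)$. By Markov's inequality the probability is at most $\exp(N\lambda^2-2\lambda u\sqrt N)=e^{-u^2}$.
\end{dwd}

\noindent
In particular, a one-sided deviation from the mean needs no factor $2$:
\begin{equation}\label{centered}
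\|\xi\|\ls 1\quad\Longrightarrow\quad \P(\xi-\E\xi\gs 4u)\ls e^{-u^2}\;\;\mbox{for all}\;u\gs 0.
\end{equation}
For $u\ls 1$ this is Lemma \ref{bern} with $N=1$ and $\zeta_1=\xi/2$, since $\E e^{|\xi|/2}\ls \E e^{(1+\xi^2)/4}\ls(2e)^{1/4}<2$. For $u>1$ the probability is at most $\P(|\xi|\gs 3u)\ls 2e^{-9u^2}\ls e^{-u^2}$.

\section{The chaining inequality for one distance}

Let $(T,d)$ be a metric space of diameter $\Delta$. Call a sequence $T_0\subset T_1\subset\ldots$ of subsets of $T$ admissible if $|T_0|=1$ and $|T_n|\ls 2^{4^n}$, and put
$$
\gamma_2(T)=\inf\,\sup_{t\in T}\sum_{n=0}^\infty 2^n d(t,T_n),
$$
where the infimum runs over admissible sequences. These include all the sequences allowed in \cite[Section 5]{Bed}, and up to universal factors $\gamma_2$ is Talagrand's functional. The term $n=0$ shows that $\Delta\ls 2\gamma_2(T)$.
\smallskip

\noindent
The next statement is a form of the usual chaining bound, see \cite[Theorem 2.2.27]{Tal} and \cite[Theorem 3.2]{Dir}. In the proof one random variable controls all the links, as in \cite{Bed}, and the size of the deviation determines the starting level, as in \cite{Dir}.

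\begin{prop}\label{chain}
Suppose that $\gamma_2(T)<\infty$ and $\|Y(s)-Y(t)\|\ls d(s,t)$ for $s,t\in T$. There exist $t_0\in T$ and a random variable $U\gs 0$ with $\|U\|\ls 1$ such that for each $t\in T$, almost surely,
$$
|Y(t)-Y(t_0)|\ls 24\gamma_2(T)+6\Delta U.
$$
\end{prop}
\begin{dwd}
Choose an admissible sequence with $\sum_n 2^nd(t,T_n)\ls 2\gamma_2(T)$ for all $t$. Let $T_0=\{t_0\}$ and let $\pi_n(t)$ be a point of $T_n$ nearest to $t$. Put $W(s,t)=|Y(s)-Y(t)|/d(s,t)$, with $W(t,t)=0$, and
$$
U=\sup_{n\gs 1}\max_{s,t\in T_n}(W(s,t)-2^{n+1})_+.
$$
Since $(x-y)^2\ls x^2-y^2$ for $x\gs y\gs 0$,
$$
\E e^{U^2}\ls 1+\sum_{n\gs1}\sum_{s,t\in T_n}\E e^{W(s,t)^2-4^{n+1}}\ls 1+2\sum_{n\gs 1}(4e^{-4})^{4^n}\ls 2.
$$
Let $k\gs 0$ be the least (random) integer with $2^k\gs U$. Then $2^k\ls 1+2U$, and $W\ls 3\cdot 2^n$ on $T_n\times T_n$ for all $n\gs k$. For a fixed $t$ we have $Y(\pi_n(t))\to Y(t)$ almost surely, because $\sum_n\E|Y(t)-Y(\pi_n(t))|\ls\sum_n d(t,T_n)<\infty$. Following the chain $t_0,\pi_k(t),\pi_{k+1}(t),\ldots$ we get
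\begin{align*}
|Y(t)-Y(t_0)|&\ls 3\cdot 2^k\Delta+3\sum_{n>k}2^n\big(d(t,T_n)+d(t,T_{n-1})\big)\\
&\ls 3\Delta+6\Delta U+18\gamma_2(T)\ls 24\gamma_2(T)+6\Delta U.
\end{align*}
\end{dwd}

\section{Square estimation by a square root}

We work in the setting of \cite[Section 5]{Bed}. The observations $X_1,\ldots,X_N$ are independent, not necessarily identically distributed, and take values in a measurable space $\ccX$. The class $\ccF$ consists of measurable functions $\ccX\to\R$, and $d$ is a distance on $\ccF\cup\{0\}$ such that
\begin{equation}\label{hyp}
\P(|(f-g)(X_i)|\gs u)\ls 2\exp(-u^2/d(f,g)^2)
\end{equation}
for all distinct $f,g\in\ccF\cup\{0\}$, all $i$ and all $u>0$. Put
$$
S_N(f)=\frac1N\sum_{i=1}^N\big(f^2(X_i)-\E f^2(X_i)\big),\qquad \alpha=\sup_{f\in\ccF}d(f,0),\qquad\gamma=\gamma_2(\ccF).
$$
To exclude trivial cases let $0<\alpha<\infty$ and $\gamma<\infty$. Suprema of random variables over $\ccF$ are essential suprema. They agree with the ordinary ones for a countable class or a separable version of the process.
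\smallskip

\noindent
Multiplying $d$ by $\sqrt3$ changes only the universal constants in the theorem below. By (\ref{tailnorm}) we may therefore assume that
\begin{equation}\label{norm}
\|(f-g)(X_i)\|\ls d(f,g)\;\;\mbox{for}\;f,g\in\ccF\cup\{0\},\;1\ls i\ls N.
\end{equation}
The process to which we apply chaining is
$$
R(f)=\sqrt{NS_N(f)+2N\alpha^2},\qquad f\in\ccF\cup\{0\}.
$$
Since $\E f^2(X_i)\ls\alpha^2$, it is well defined and for every outcome
\begin{equation}\label{lower}
R(f)^2\gs N\alpha^2+\sum_{i=1}^Nf^2(X_i).
\end{equation}
The first term on the right will control small deviations of the increments, and the second will control large ones.

\begin{prop}\label{root}
For all $f,g\in\ccF\cup\{0\}$ we have $\|R(f)-R(g)\|\ls 6d(f,g)$.
\end{prop}
\begin{dwd}
For $f\neq g$ define random vectors $a,b\in\R^N$ by
$$
a_i=\frac{(f-g)(X_i)}{d(f,g)},\qquad b_i=\frac{(f+g)(X_i)}{2\alpha}.
$$
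By (\ref{norm}) we have $\|a_i\|,\|b_i\|\ls1$. Hence $\E e^{|a_ib_i|}\ls\frac12\E(e^{a_i^2}+e^{b_i^2})\ls 2$, and in particular $\E|a_ib_i|\ls 1$. Factoring $R(f)^2-R(g)^2$ gives
$$
\frac{R(f)-R(g)}{d(f,g)}=\frac{L}{D},\;\;\mbox{where}\;\; L=\sum_{i=1}^N(a_ib_i-\E a_ib_i),\;\; D=\frac{R(f)+R(g)}{2\alpha}.
$$
By (\ref{lower}) and the triangle inequality, $D\gs\sqrt N$ and $D\gs|b|_2$.
\smallskip

\noindent
If $0<u\ls\sqrt N$, Lemma \ref{bern} applied to $a_ib_i$ and to $-a_ib_i$ yields
$$
\P(|L|/D\gs 3u)\ls\P(|L|\gs 2u\sqrt N)\ls 2e^{-u^2}.
$$
If $u>\sqrt N$, we use $|L|/D\ls(|a|_2|b|_2+N)/D\ls|a|_2+\sqrt N$. By independence $\E e^{|a|_2^2}\ls 2^N$, so
$$
\P(|L|/D\gs 3u)\ls\P(|a|_2\gs 2u)\ls 2^Ne^{-4u^2}\ls e^{-u^2}.
$$
Now (\ref{tailnorm}) shows that $\|L/D\|\ls3\sqrt3<6$.
\end{dwd}

\noindent
To state the main result we use the function from \cite{Bed},
$$
\varphi(x)=2^{\min\{\sqrt Nx,\,x^2\}}-1,\;\;\mbox{for which}\;\;\varphi^{-1}(2^{v^2}-1)=\max\{v,v^2/\sqrt N\},\;\; x,v\gs0.
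$$

\begin{theo}\label{main}
There are universal constants $A,B$ such that under (\ref{hyp})
\begin{equation}\label{zform}
\sup_{f\in\ccF}|S_N(f)|\ls A\Big(\frac{\gamma^2}{N}+\frac{\alpha\gamma}{\sqrt N}\Big)+B\frac{\alpha^2}{\sqrt N}\varphi^{-1}(Z)
\end{equation}
almost surely, for some random variable $Z\gs0$ with $\E Z\ls 1$. Moreover, for all $u\gs0$,
\begin{equation}\label{tail}
\P\Big(\sup_{f\in\ccF}S_N(f)>A\Big(\frac{\gamma^2}{N}+\frac{\alpha\gamma}{\sqrt N}\Big)+B\frac{\alpha^2}{\sqrt N}u\Big)\ls e^{-\min\{\sqrt Nu,\,u^2\}}.
\end{equation}
The same bound holds for $|S_N(f)|$ with a factor $2$ on the right.
\end{theo}
\begin{dwd}
Let $Y(f)=R(f)-R(0)$. By Proposition \ref{root} we may apply Proposition \ref{chain} to $Y/6$ on $\ccF$. It gives $f_0\in\ccF$ and $U\gs0$ with $\|U\|\ls1$ such that
\begin{equation}\label{ybound}
\sup_{f\in\ccF}|Y(f)-Y(f_0)|\ls 144\gamma+36\Delta U,\;\;\mbox{where}\;\Delta\ls2\min\{\alpha,\gamma\}.
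\end{equation}
Proposition \ref{root} also gives $\|Y(f_0)\|\ls6\alpha$. Thus $V=(|Y(f_0)|+36\Delta U)/(78\alpha)$ satisfies $\|V\|\ls1$ and
\begin{equation}\label{vbound}
\sup_{f\in\ccF}|Y(f)|\ls144\gamma+78\alpha V.
\end{equation}
It remains to square. As $R(0)=\alpha\sqrt{2N}$, we have
$$
S_N(f)=h(Y(f)),\;\;\mbox{where}\;\;h(y)=\frac{2\sqrt2\,\alpha y}{\sqrt N}+\frac{y^2}{N}.
$$
The function $h$ increases on $[-R(0),\infty)$, which contains all values of $Y$, and $|h(y)|\ls h(|y|)$. For suitable universal $A,B$ and all $v\gs0$,
\begin{equation}\label{hbound}
h(312(\gamma+\alpha v))\ls A\Big(\frac{\gamma^2}{N}+\frac{\alpha\gamma}{\sqrt N}\Big)+B\frac{\alpha^2}{\sqrt N}\max\Big\{v,\frac{v^2}{\sqrt N}\Big\}.
\end{equation}
Taking $v=V$ and using (\ref{vbound}) we obtain (\ref{zform}) with $Z=2^{V^2}-1$, and $\E Z\ls\E e^{V^2}-1\ls1$.
\smallskip

\noindent
For the tails take $v^2=\min\{\sqrt Nu,u^2\}$, so that the maximum in (\ref{hbound}) equals $u$. The two-sided bound follows from (\ref{vbound}) and $\P(V>v)\ls2e^{-v^2}$. To remove the factor $2$ in the one-sided bound, put $H=Y(f_0)+36\Delta U$, so that $\|H\|\ls78\alpha$. Since $\E R(f_0)^2=R(0)^2$, we have $\E Y(f_0)\ls0$ and hence $\E H\ls36\Delta\ls72\gamma$. By (\ref{ybound}) and (\ref{centered}), with probability at least $1-e^{-v^2}$,
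$$
\sup_{f\in\ccF}Y(f)\ls216\gamma+(H-\E H)\ls216\gamma+312\alpha v.
$$
Applying $h$ and (\ref{hbound}) gives (\ref{tail}).
\end{dwd}

\begin{rema}
Theorem \ref{main} contains both assertions of \cite[Theorem 1]{Bed}. The exponent printed there is $\min\{(Nu)^{1/2},u^2\}$, which never exceeds $\min\{N^{1/2}u,u^2\}$.
\end{rema}

\begin{rema}
Proposition \ref{root} fails, with any universal constant, for the process
$$
\Big(\sum_{i=1}^N f^2(X_i)\Big)^{1/2}-\Big(\sum_{i=1}^N\E f^2(X_i)\Big)^{1/2},
$$
which is the direct analogue of the one in \cite{LMPV}. This is seen on Bernoulli variables, as in \cite{JLPY}. If the $f(X_i)$ are indicators of events of probability $p$, the difference above converges in law to a centered Gaussian variable of variance $(1-p)/4$ as $N\to\infty$. On the other hand $\|f(X_i)\|=(\ln(1+1/p))^{-1/2}$ tends to $0$ with $p$.
\end{rema}

\section{Compressed sensing}

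We close with the known consequence for sparse recovery, see \cite{MPT} and \cite{Bed}. Here $C,C',c$ denote positive universal constants. Let $\Gamma$ be an $N\times M$ matrix with independent rows $X_i$. Suppose that for some $\alpha\gs1$, all unit vectors $x$ and all $u>0$,
$$
\E\langle X_i,x\rangle^2=1,\qquad\P(|\langle X_i,x\rangle|\gs u)\ls2e^{-u^2/\alpha^2}.
$$
Let $\ccF$ consist of the functions $f_x=\langle\cdot,x\rangle$, where $x$ is a unit vector with at most $m$ nonzero coordinates. Then (\ref{hyp}) holds with $d(f_x,f_y)=\alpha|x-y|_2$, and $\delta_m=\sup_{f\in\ccF}|S_N(f)|$ is the restricted isometry constant of $N^{-1/2}\Gamma$.
\smallskip

\noindent
For $0<\varepsilon\ls1$ these vectors have an $\varepsilon$-net of size at most $(eM/m)^m(3/\varepsilon)^m$. The entropy integral bound for $\gamma_2$ (see \cite{Tal}) therefore gives $\gamma\ls C\alpha\sqrt{m\ln(eM/m)}$. Let $0<\delta\ls1$ and apply Theorem \ref{main} with $u$ a small multiple of $\delta\sqrt N/\alpha^2$. We get
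$$
\P(\delta_m>\delta)\ls2\exp(-c\delta^2N/\alpha^4)\;\;\mbox{whenever}\;\;N\gs C'\alpha^4\delta^{-2}m\ln(eM/m).
$$
By \cite{Can}, if $\delta_{2m}<\sqrt2-1$, then $\ell^1$ minimization recovers every $m$-sparse vector $x$ from $\Gamma x$. Thus a number of measurements of order $\alpha^4m\ln(eM/m)$ suffices with high probability.

\begin{thebibliography}{99}

\footnotesize

\bibitem{AV} \textsc{Abdalla, P. and Vershynin, R.} (2025), On the dimension-free concentration of simple tensors via matrix deviation. Preprint.
\bibitem{Bed} \textsc{Bednorz, W.} (2014), Concentration via chaining method and its applications. Preprint, arXiv:1405.0676.
\bibitem{Can} \textsc{Cand\`es, E.J.} (2008), The restricted isometry property and its implications for compressed sensing. \textit{C. R. Math. Acad. Sci. Paris} {\bf 346}, 589--592.
\bibitem{Dir} \textsc{Dirksen, S.} (2015), Tail bounds via generic chaining. \textit{Electron. J. Probab.} {\bf 20}, no. 53, 1--29; arXiv:1309.3522.
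\bibitem{JLPY} \textsc{Jeong, H., Li, X., Plan, Y. and Y{\i}lmaz, \"O.} (2022), Sub-Gaussian matrices on sets: optimal tail dependence and applications. \textit{Comm. Pure Appl. Math.} {\bf 75}, 1713--1754; arXiv:2001.10631.
\bibitem{KM} \textsc{Klartag, B. and Mendelson, S.} (2005), Empirical processes and random projections. \textit{J. Funct. Anal.} {\bf 225}, 229--245.
\bibitem{LMPV} \textsc{Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R.} (2017), A simple tool for bounding the deviation of random matrices on geometric sets. \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 2169}, 277--299; arXiv:1603.00897.
\bibitem{Men} \textsc{Mendelson, S.} (2016), Upper bounds on product and multiplier empirical processes. \textit{Stochastic Process. Appl.} {\bf 126}, 3652--3680.
\bibitem{MPT} \textsc{Mendelson, S., Pajor, A. and Tomczak-Jaegermann, N.} (2007), Reconstruction and subgaussian operators in asymptotic geometric analysis. \textit{Geom. Funct. Anal.} {\bf 17}, 1248--1282.
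\bibitem{Sch} \textsc{Schechtman, G.} (2006), Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \textit{Adv. Math.} {\bf 200}, 125--135.
\bibitem{Tal} \textsc{Talagrand, M.} (2014), Upper and lower bounds for stochastic processes. \textit{Springer-Verlag}.

\end{thebibliography}
\end{document}
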